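\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dig}{dig}
\DeclareMathOperator{\dif}{dif}
\DeclareMathOperator{\Flt}{Flt}

\title{Compact Extended Formulations for Knapsacks with Few Different Weights
under GUB and Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

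\begin{document}
\maketitle

\begin{abstract}
A knapsack constraint is $\sigma$-sparse if its coefficients take at most
$\sigma$ different values. Such constraints can be exploited by sorting the
variables of equal weight. Sorting is no longer possible when generalized upper
bound (GUB) constraints link variables of different weights, and the standard
exact formulation then has size $n^{\Theta(\sigma)}$.

We remove $\sigma$ from the exponent. For every $\eps>0$, the integer hull of a
$\sigma$-sparse knapsack with disjoint GUBs has an extended formulation of size
$f(\sigma,\eps)\,n^{3+\eps}$, however large the weights are. More generally,
adding $m$ constraints with $\sigma$ different columns to any matroid increases
its extension complexity by a factor of at most $f(\sigma,m,\eps)\,n^{2+\eps}$.

Both results follow from an exact analogue of Lenstra's theorem for extended
formulations, which holds for polytopes whose edges have few directions in the
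space of the integer variables. The formulation replaces branching on flat
lattice directions by fingerprint tests, and the errors of these tests are
absorbed by slack. We also show that no such result holds if the GUBs are
replaced by chains of precedence constraints.
\end{abstract}

\section{Introduction}

We consider binary programs that contain a knapsack constraint
$a\tr x\le\beta$ with few different coefficients. Hojny and Roy~\cite{HR} call
such a constraint \emph{$\sigma$-sparse} if $a$ has at most $\sigma$ different
entries. They report that about 41\% of the knapsacks encountered on
MIPLIB~2017 are 4-sparse. Their techniques use that variables of equal weight
are interchangeable. After sorting each weight class, the lifted cover
inequalities fall into polynomially many families. These can be separated in
time $O(\sigma^2n^{2\sigma})$ or modeled by sorting networks.

Knapsacks are often accompanied by \emph{generalized upper bound} constraints
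(GUBs), that is, inequalities $\sum_{i\in S}x_i\le1$ for pairwise disjoint
sets~$S$. Solvers use GUBs to strengthen their cutting planes, and the
experiments in~\cite{HR} suggest that this can matter more than exact
separation. That article closes by asking how GUBs can be combined with its
parameterized inequalities and extended formulations. The obstacle is that a
GUB containing variables of different weights destroys interchangeability, so
the weight classes cannot be sorted independently.

One exact formulation is always available. If the number of selected items is
fixed in every weight class, the remaining linear system is integral.
Disjunctive programming~\cite{Balas} over all \emph{count vectors} thus gives
an extended formulation of size $n^{\sigma+O(1)}$. Dynamic programming gives
another one, whose size grows with $\beta$. This leaves the question whether
there is a formulation whose size is independent of the weights and is a
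polynomial in $n$ of degree independent of $\sigma$.

We show that there is. For every $\eps>0$, size $f(\sigma,\eps)n^{3+\eps}$
suffices to describe the whole integer hull. The formulation therefore implies
every valid inequality, and in particular every GUB-strengthened lifted cover
inequality. The same method handles several knapsack constraints and an
arbitrary matroid in place of the GUBs (Theorem~\ref{thm:matroid}). It uses the
matroid polytope only as a black box, and it yields a general result on
mixed-integer hulls (Theorem~\ref{thm:main}).

Section~\ref{sec:results} states these results and splits the count vectors
into a few classes. In Section~\ref{sec:value}, we show that every valid
inequality is controlled by a short sequence of flat lattice directions, taken
from a small list. Branching on all directions of a sequence would again cost
$n^{\Theta(\sigma)}$. Section~\ref{sec:model} replaces this branching by a much
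smaller polyhedral model of a randomized comparison procedure, and proves that
the resulting formulation is still exact. Section~\ref{sec:limits} discusses
limits of the results.

\paragraph{Related Literature}
Inequalities for knapsacks with GUBs were studied by Wolsey~\cite{Wolsey} and
by Nemhauser and Vance~\cite{NV}, among others. Without GUBs,
Weismantel~\cite{Weismantel} described the polytope for two different weights,
and optimization is fixed-parameter tractable in $\sigma$~\cite{EKMR}. General
knapsack polytopes have extension complexity $2^{\Omega(\sqrt n)}$~\cite{PVV},
which was recently improved to $2^{\Omega(n)}$~\cite{PP}. Parameterized bounds
on extension complexity are studied in~\cite{GHT}.

The closest general results concern formulations with $\sigma$ integer
variables. Bader et al.~\cite{BHWZ} derive such formulations from total
unimodularity and note that enumerating the integer variables turns them into
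linear ones. Cevallos, Weltge, and Zenklusen~\cite{CWZ} use the flatness
theorem, as in Lenstra's algorithm~\cite{Lenstra}, to obtain linear
formulations that are $\delta$-approximate and larger by a factor
$(1+\sigma/\delta)^{O(\sigma)}$. Our formulations are exact, and $\sigma$ does
not appear in the exponent. In return, we need an assumption on edge
directions, similar to the one used by Onn and Rothblum~\cite{OR} for
optimization.

Several ingredients of the proof are borrowed. Grouping integer points by the
magnitude of their slacks goes back to~\cite{HL,CHKM}. Superadditivity along
sign-compatible vectors is familiar from separable convex integer
programming~\cite{MSW}. Comparing numbers by fingerprints of their prefixes is
a standard technique in communication complexity~\cite{Nisan}, and randomized
protocols were linked to extended formulations in~\cite{FFGT}. The idea of
treating nearby points exactly and letting the slack of distant points absorb
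the errors appears in the work of Kwan, Sauermann, and Zhao~\cite{KSZ} on
low-dimensional polytopes.

\paragraph{Basic Definitions and Notation}
We write $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. Logarithms have base~2, and
all constants in $O(\cdot)$ are absolute. An \emph{extended formulation} of a
polytope $P$ is a linear system whose solution set projects onto $P$. Its
\emph{size} is its number of inequalities, and $\xc(P)$ is the least possible
size. For polytopes $P_i$ we have $\xc(\bigcap_iP_i)\le\sum_i\xc(P_i)$ and
$\xc(\conv\bigcup_iP_i)\le\sum_i(\xc(P_i)+1)$, see~\cite{Balas}.

The \emph{width} of a linear form on a compact set is its maximum minus its
minimum. We use the flatness theorem in the following form~\cite{KL}. There is
a positive integer $\Flt=O(\sigma^2)$ with this property. Let $\Gamma$ be a
lattice spanning a space $V$ with $1\le\dim V\le\sigma$, and let $Z\subseteq V$
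be compact, convex, and full-dimensional. If some translate of $Z$ in $V$
misses $\Gamma$, then some nonzero linear form on $V$ that is integral on
$\Gamma$ has width at most $\Flt$ on $Z$.

\section{Sparse Knapsacks with Side Constraints}\label{sec:results}

Throughout, $\sigma,m,N,\Delta$ are positive integers and $\eps\in(0,1]$. Our
result on sparse knapsacks is the following.

\begin{theorem}\label{thm:matroid}
Let $Q$ be the independence polytope or the base polytope of a matroid on $[n]$
of rank at most $N$. Let $A\in\Z^{m\times n}$ have at most $\sigma$ different
columns, and let $b\in\Z^m$. Then
\[
 \xc\bigl(\conv\{x\in Q\cap\Z^n: Ax\le b\}\bigr)
 \le 2^{(\sigma+m+1/\eps)^{O(1)}}\,N^{2+\eps}\,\bigl(\xc(Q)+N\bigr).
\]
\end{theorem}

We derive it from a statement about mixed-integer hulls. Call a vector in
$\R^\sigma$ \emph{$\Delta$-simple} if it is a real multiple of a vector in
$\{-\Delta,\dots,\Delta\}^\sigma$.

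\begin{theorem}\label{thm:main}
Let $Q\subseteq\R^n$ be a polytope and $W\in\R^{\sigma\times n}$. Suppose that
$Wv\in\{-N,\dots,N\}^\sigma$ for every vertex $v$ of $Q$, and that $W(u-v)$ is
$\Delta$-simple for every edge $[u,v]$ of $Q$. For $B\in\Z^{m\times\sigma}$ and
$b\in\Z^m$, let
\[
 P=\conv\{x\in Q: Wx\in\Z^\sigma,\ BWx\le b\}.
\]
Then
$\xc(P)\le 2^{(\sigma+m+\log\Delta+1/\eps)^{O(1)}}\,N^{2+\eps}\,(\xc(Q)+N)$.
\end{theorem}

Neither bound depends on the size of the coefficients in $A$, $B$, or $b$.
Section~\ref{sec:consequences} derives Theorem~\ref{thm:matroid} and some
applications. Section~\ref{sec:classes} begins the proof of
Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:matroid} and Applications}
\label{sec:consequences}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Partition $[n]$ into classes of equal columns of $A$, and let the rows of $W$
be the incidence vectors of the classes. Then $A=BW$ for an integer matrix $B$.
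Every edge of $Q$ is parallel to a unit vector or to a difference of two unit
vectors~\cite[Ch.~40]{Schrijver}, so Theorem~\ref{thm:main} applies with
$\Delta=1$. For integral $c\ge0$, the slice $\{x\in Q:Wx=c\}$ is a face of the
intersection of two matroid polytopes, one of them belonging to a partition
matroid. It is integral by Edmonds' matroid intersection
theorem~\cite[Ch.~41]{Schrijver}. Hence $P$ is the required integer hull.
\end{proof}

\begin{example}
Disjoint GUBs define a partition matroid with $\xc(Q)\le 2n$. A $\sigma$-sparse
knapsack with GUBs thus has extension complexity at most
$2^{(\sigma+1/\eps)^{O(1)}}n^{3+\eps}$. Assigning $n$ items with $\sigma$
different weights to $m$ knapsacks is a system with GUBs and $\sigma m$
different columns, so the multiple knapsack polytope has extension complexity
at most $2^{(\sigma+m+1/\eps)^{O(1)}}n^{3+\eps}$. The spanning trees of a graph
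$(V,E)$ satisfy $\xc(Q)=O(|V||E|)$ by~\cite{Martin}. With a budget on $\sigma$
different edge lengths, the bound becomes
$2^{(\sigma+1/\eps)^{O(1)}}|V|^{3+\eps}|E|$.
\end{example}

The theorem also applies to general integer variables.

\begin{corollary}
Let $\binom{A}{W}$ be totally unimodular, where $W$ has $\sigma$ rows. Let
$Q=\{x:Ax\le g\}$ be a polytope with $g$ integral and $\norm{Wx}_\infty\le N$
on $Q$. Then the bound of Theorem~\ref{thm:main} holds with $\Delta=1$ for
$\conv\{x\in Q\cap\Z^n:BWx\le b\}$.
\end{corollary}

\begin{proof}
By total unimodularity, $Q$ and its slices $\{x\in Q:Wx=c\}$,
$c\in\Z^\sigma$, are integral. An edge direction $u$ spans the kernel of $n-1$
rows of $A$. If $Wu\ne0$, scale $u$ so that one entry of $Wu$ equals~1. By
Cramer's rule, every entry of $Wu$ is then a quotient of two minors of
$\binom AW$ and lies in $\{0,\pm1\}$.
\end{proof}

\subsection{Classes of Count Vectors}\label{sec:classes}

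From now on we work in the setting of Theorem~\ref{thm:main}, with
$P\ne\emptyset$. Put $h=\lceil15/\eps\rceil$ and $\rho=\sigma+m+h+\log\Delta$,
and define
\begin{align*}
 L&=\sigma(h+1), & T&=(h+5)L, & D&=(\sigma\Delta)^\sigma,\\
 \omega&=64\sigma^4\Flt, & \kappa&=(2T+1)^L, & K&=22\cdot6^\sigma\omega\kappa.
\end{align*}
Since $N$ is only an upper bound, we may increase it by a factor
$2^{\rho^{O(1)}}$ and assume that
\[
 N=M^h,\qquad M=q^L,\qquad q\text{ is a power of }2,\qquad \log N\ge\rho^{C},
\]
where $C$ is a sufficiently large absolute constant. We also put
\[
 \Lambda=14\sigma DN,\qquad U=2^\sigma\omega\Lambda .
\]
Call a quantity \emph{small} if it is at most $(\log N)^{\rho^{O(1)}}$.
Examples are $K$, $L^T$, and $U/N$. Sums and products of small quantities are
small. By the choice of $C$, \emph{each of the finitely many small quantities
used below is less than $M$}. In particular, $K\le U$ and $4U<MN$. It suffices
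to prove
\begin{equation}\label{eq:goal}
 \xc(P)\le N^2M^{15}(\xc(Q)+N).
\end{equation}

Frank and Tardos~\cite{FT} showed that, for $w\in\Z^k$ and an integer $N'$,
there is $\bar w\in\Z^k$ with $\norm{\bar w}_\infty\le2^{4k^3}(N')^{k(k+2)}$
such that $w\tr z$ and $\bar w\tr z$ have the same sign for all $z\in\Z^k$ with
$\norm z_1<N'$. We apply this to the rows $(B_i,b_i)$ with $N'=\sigma N+2$.
Hence we may assume that all entries of $B$ and $b$ have absolute value at most
$N^{O(\sigma^2)}$.

Partition the vectors $c\in\{-N,\dots,N\}^\sigma$ with $Bc\le b$ into
\emph{classes}, according to their residue modulo $K$ and the powers of two
$S_1,\dots,S_m$ with $S_i\le b_i+1-B_ic<2S_i$. The number of classes is at most
$K^\sigma O(\sigma^2\log N)^m$, which is small. Fix a nonempty class and a
point $c^0$ in it. We use $c^0$ as the origin: let $X$ be the class translated
by $-c^0$, let $c(x)=Wx-c^0$, and let
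\[
 R=\{c\in[-N,N]^\sigma: S_i\le b_i+1-B_ic\le 2S_i\text{ for } i\in[m]\}-c^0 .
\]
Thus $0\in X\subseteq R\cap K\Z^\sigma$. Distances in $\R^\sigma$ are measured
in the norm
\[
 \norm v=\max\Bigl\{\frac{\norm v_\infty}{2N},\frac{|B_1v|}{S_1},\dots,
 \frac{|B_mv|}{S_m}\Bigr\},
\]
whose dual norm is $\norm\cdot_*$. Write $\varphi(y)=\dist(y,R)$. The set $R$
has diameter at most~1. If $y$ is integral and $\varphi(y)<1$, then all numbers
$b_i+1-B_i(y+c^0)$ are positive integers. Consequently,
\begin{equation}\label{eq:room}
 x\in Q,\quad c(x)\in\Z^\sigma,\quad\varphi(c(x))<1
 \quad\Longrightarrow\quad x\in P .
\end{equation}

We will construct a polytope $P_X$ such that
\begin{equation}\label{eq:sandwich}
 \{x\in Q:c(x)\in X\}\subseteq P_X\subseteq P
 \qquad\text{and}\qquad \xc(P_X)\le N^2M^{14}(\xc(Q)+N).
\end{equation}
Taking the convex hull over all classes then proves~\eqref{eq:goal}. Note the
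gap between the two sides of~\eqref{eq:sandwich}. We must retain only count
vectors in the coarse lattice $K\Z^\sigma$, whereas valid inequalities for $P$
hold at all integer points near $R$. This gap will provide the slack that
absorbs the errors of our model.

\section{Flat Directions for Valid Inequalities}\label{sec:value}

The \emph{value function} of an inequality $\gamma\tr x\ge\gamma_0$ is
\[
 G(y)=\min\{\gamma\tr x-\gamma_0: x\in Q,\ c(x)=y\}\in\R\cup\{\infty\}.
\]
If the inequality is valid for $P$, then~\eqref{eq:room} shows that $G(y)\ge0$
for all integral $y$ with $\varphi(y)<1$. This section bounds $G$ from below at
the fractional points of $R$.

A \emph{flag} is a sequence $(d_1,\dots,d_r)$ of $r\ge0$ linearly independent
vectors in $\Z^\sigma$ with $\norm{d_l}_*\le U$. \emph{Targets} for a flag are
numbers $t_1,\dots,t_r\in K\Z\cap[-2U,2U]$. A flag with targets defines
$H_0=\R^\sigma$ and, for $l\in[r]$,
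\begin{gather*}
 H_l=\{y:d_1\tr y=t_1,\dots,d_l\tr y=t_l\},\\
 \delta_l(y)=\min\{1,\dist(y,H_l)\},\qquad
 \psi_l(y)=\bigl(|d_l\tr y-t_l|-K/2\bigr)_+ .
\end{gather*}

\begin{proposition}\label{prop:chain}
There is a family $\mathcal F$ of flags, of small cardinality, with the
following property. For the value function $G$ of any valid inequality for $P$,
there are $(d_1,\dots,d_r)\in\mathcal F$, targets, and numbers
$\tau_1,\dots,\tau_r>0$ with $\tau_{l+1}\le6\tau_l$ such that
\begin{equation}\label{eq:chain}
 G(y)\ge\tau_{i+1}\Bigl(\frac{\psi_{i+1}(y)}{\omega}-9\Bigr)
 -MN\sum_{l=1}^{i}\tau_l\,\delta_l(y)
\end{equation}
for all $y\in R$ and $0\le i\le r$. Here $\tau_{r+1}=0$ and $\psi_{r+1}=0$.
\end{proposition}

Thus $G$ is large at points of $X$ that lie in $H_i$ but not in $H_{i+1}$, and
it is nonnegative on $H_r\cap R$. Missing $H_l$ slightly incurs a loss that is
amplified by only $MN=N^{1+1/h}$.

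\subsection{Background on Value Functions}

Call a function $f\colon\R^\sigma\to\R\cup\{\infty\}$ \emph{tame} if its
epigraph is a nonempty pointed polyhedron whose vertices project to integer
points and whose edge directions project to $\Delta$-simple vectors. Unbounded
edges are included. Adding an affine function preserves tameness.

Every vertex of an affine image of a polytope is the image of a vertex, and
every edge is parallel to the image of an edge. Similarly, the vertices of a
pointed Minkowski sum are sums of vertices, and its edges are parallel to edges
of the summands. The epigraph of $G$ is the sum of an affine image of $Q$ and a
vertical ray. Hence $G$ is tame.

The first lemma reduces the slopes of a tame function without creating new
small values at integer points.

\begin{lemma}\label{lem:smooth}
Let $g\ge0$ be tame, let $\alpha>0$, and put
$f(y)=\min_{y'}\{g(y')+\alpha\norm{y-y'}_1\}$. Then $f$ is finite, tame, and
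$\alpha$-Lipschitz for $\norm\cdot_1$, and $0\le f\le g$. Every
$y\in\Z^\sigma$ satisfies $f(y)=g(y)$ or $f(y)\ge\alpha/D$.
\end{lemma}

\begin{proof}
The epigraph of $f$ is the sum of the epigraphs of $g$ and
$\alpha\norm\cdot_1$. A line in this sum would be horizontal because $f\ge0$.
Its direction would then lie in the lineality space of the epigraph of $g$,
which is trivial. So the sum is pointed and $f$ is tame. Finiteness, the
Lipschitz bound, and $0\le f\le g$ are immediate.

Let $y$ be integral. On each orthant with apex $y$, the minimization defining
$f(y)$ is a linear program over a pointed polyhedron. Hence some minimizer $y'$
is the projection of a vertex of such a polyhedron. Let $F$ be the smallest
face of the epigraph of $g$ containing this vertex, and let $k=\dim F$. The
vertex is the unique point of the affine hull of $F$ that satisfies some $k$
equations $y'_j=y_j$. This affine hull is spanned by a vertex of $F$ and $k$
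edge directions. By tameness and Cramer's rule, the entries of $y'$ have a
common denominator of at most $k!\Delta^k\le D$. So $y'=y$ or
$\norm{y-y'}_1\ge1/D$.
\end{proof}

The second lemma splits any step into steps along a few fixed directions. Let
$\mathcal C$ be the set of nonzero vectors in $\Z^\sigma$ whose entries have
absolute value at most $(\sigma D)^\sigma$.

\begin{lemma}\label{lem:split}
Let $f$ be finite and tame. Every $v\in\R^\sigma$ is a sum of at most $\sigma$
positive multiples $u_j$ of vectors in $\mathcal C$ such that
$\norm{u_j}_\infty\le\norm v_\infty$ and
\[
 \sum_j\bigl(f(z+u_j)-f(z)\bigr)\le f(z+v)-f(z)\qquad\text{for all }z .
\]
\end{lemma}

\begin{proof}
Let $\mathcal A=\{-D,\dots,D\}^\sigma$. Consider the cone of all $u$ such that,
for every $a\in\mathcal A$, the number $a\tr u$ is zero or has the same sign as
$a\tr v$. This cone is pointed, and by Cramer's rule its extreme rays are
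spanned by vectors in $\mathcal C$. Carath\'eodory's theorem gives the vectors
$u_j$ in this cone. As $\mathcal A$ contains the unit vectors, we have
$\norm{u_j}_\infty\le\norm v_\infty$.

By induction on the number of summands, it remains to show for $u,u'$ in the
cone that $z\mapsto f(z+u')-f(z)$ is nondecreasing in direction $u$. A
$(\sigma-1)$-dimensional wall between two domains of linearity of $f$ is
spanned by $\Delta$-simple directions, so it has a normal in $\mathcal A$. For
almost every $z$, the segment $[z,z+u']$ has its endpoints off the walls and
crosses walls only transversally, in their relative interiors. Orient the
normal $a$ of a crossed wall so that $a\tr u'>0$. By convexity, the gradient of
$f$ jumps there by a nonnegative multiple of $a$. Since $a\tr u\ge0$, we obtain
$(\nabla f(z+u')-\nabla f(z))\tr u\ge0$ for almost every $z$. As $f$ is
Lipschitz, the claim follows.
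\end{proof}

\subsection{Proof of Proposition~\ref{prop:chain}}

\paragraph{The Family of Flags}
Let $\mathcal U$ be the set of vectors $u=2^eg$ with $e\in\Z$,
$g\in\mathcal C$, and $1/(12D)\le\norm u_1\le4\sigma N$. Its cardinality is
small. We build $\mathcal F$ recursively, starting with the empty flag.

Suppose that $(d_1,\dots,d_i)\in\mathcal F$ with $i<\sigma$, and let $V$ be the
common kernel of these forms. For each list $u_1,\dots,u_k\in\mathcal U$ with
$k\le\sigma^2$, consider
\begin{equation}\label{eq:Z}
 Z=\Bigl\{v\in V\cap\sum_{j=1}^k[0,1]u_j:\ \norm v\le1\Bigr\}.
\end{equation}
If $Z$ is full-dimensional in $V$, fix a vector $d\in\Z^\sigma$ that does not
vanish on $V$ and has minimum width on $Z$. Subject to its restriction to $V$,
choose $d$ with minimum dual norm. If $\norm d_*\le2^i\omega\Lambda$, add
$(d_1,\dots,d_i,d)$ to $\mathcal F$.

The cardinality of $\mathcal F$ is small. By minimality of the width, $d$ maps
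$V\cap\Z^\sigma$ onto $\Z$. Hence, for flags in $\mathcal F$ and any targets,
each $H_l$ contains an integer point.

\paragraph{One Step of the Recursion}
Put $G_0=G$. Suppose we have found $(d_1,\dots,d_i)\in\mathcal F$, targets, and
a tame function $G_i$, finite if $i\ge1$, such that
\begin{equation}\label{eq:inv}
 G_i(y)\ge0\quad\text{for all }y\in H_i\cap\Z^\sigma\text{ with }\varphi(y)<1 .
\end{equation}
If $G_i\ge0$ on $\{y\in H_i:\varphi(y)\le1/4\}$, we stop and set $r=i$. This
happens for $i=\sigma$ at the latest, because $H_\sigma$ is an integer point.
Otherwise, pick $y_0$ in this set with $G_i(y_0)<0$, and define
\[
 \tau=\tau_{i+1}=-\min\{G_i(y):y\in H_i,\ \varphi(y)\le1\}>0 .
\]
Let $y^*$ attain the minimum and put $z=\frac34y_0+\frac14y^*$. By convexity,
$\varphi(z)\le1/2$ and $G_i(z)\le-\tau/4$.

Let $V=H_i-z$. We have $G_i(z+v)\ge-\tau$ for $v\in V$ with $\norm v\le1/2$.
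Since $G_i(z)\le0$, convexity gives $G_i(z+v)\ge-\tau(1+2\norm v)$ for all
$v\in V$. Moreover, $G_i$ is finite or $H_i=\R^\sigma$. So Fenchel's duality
theorem~\cite[Thm.~31.1]{Rockafellar} yields an affine function $\ell$ with
\[
 \ell\le G_i\ \text{ on }\R^\sigma,\qquad
 \ell(z+v)\ge-\tau(1+2\norm v)\ \text{ for }v\in V .
\]
In particular, $\ell$ is $2\tau$-Lipschitz on $H_i$. Points with
$\varphi\le1$ have distance at most $5/2$ from $z$, so $\ell\ge-6\tau$ on
$\{y\in H_i:\varphi(y)\le1\}$.

Apply Lemma~\ref{lem:smooth} to $g=G_i-\ell$ with $\alpha=6D\tau$. Let $f$ be
the resulting function and set $G_{i+1}=f+\ell$. Then $G_{i+1}$ is finite and
tame, and
\begin{enumerate}
\item[(a)] $\ell\le G_{i+1}\le G_i$ and $0\le f(z)\le\tau$;
\item[(b)] $G_{i+1}(y)\ge0$ for all $y\in H_i\cap\Z^\sigma$ with
 $\varphi(y)<1$, because $G_{i+1}(y)=G_i(y)$ or $f(y)\ge6\tau$;
\item[(c)] $f$ and $G_{i+1}$ are $\Lambda\tau$-Lipschitz on $H_i$, because
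 $\norm v_1\le2\sigma N\norm v$.
\end{enumerate}
Whichever $H_{i+1}\subseteq H_i$ we choose, (b) gives~\eqref{eq:inv} for $i+1$,
and (a) gives $\tau_{i+2}\le6\tau_{i+1}$.

\paragraph{Finding the Next Direction}
Consider the compact convex set
\[
 Y=\{v\in V:\norm v\le1,\ f(z+v)\le2\tau\}.
\]
By (a) and (c), it contains the ball of radius $1/\Lambda$ in $V$. Choose
$\dim V$ vectors $v_k\in Y$ whose determinant has maximum absolute value. Then
$Y\subseteq\sum_k[-1,1]v_k$.

Split every $v_k$ by Lemma~\ref{lem:split}. This gives at most $\sigma^2$
vectors $u$ in total. Each satisfies $\norm u_1\le2\sigma N$ and, since
$f\ge0$ and $f(z)\le\tau$,
\[
 f(z+u)\le2\tau+(\sigma-1)\tau\le2\sigma\tau .
\]
Lengthen each $u$ to a vector $u'\in\mathcal U$ on the same ray with
$\norm{u'}_1\le2\max\{\norm u_1,1/(12D)\}$. Then $f(z+u'/2)\le2\sigma\tau$.
This follows from convexity if $\norm u_1\ge1/(12D)$, and from the Lipschitz
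bound of Lemma~\ref{lem:smooth} otherwise.

Let $Z$ be the set~\eqref{eq:Z} for the list of all $u'$. It contains $0$ and
all $v_k$, so it is full-dimensional in $V$. For $v\in Z$, the vector
$v/(2\sigma^2)$ is a convex combination of $0$ and the vectors $u'/2$. Hence
$f(z+v/(2\sigma^2))\le2\sigma\tau$. With $\theta=1/(64\sigma^3)$, convexity
gives $f(z+\theta v)\le f(z)+\tau/16$, and therefore
\[
 G_{i+1}(z+\theta v)\le-\frac\tau4+\frac\tau{16}+2\tau\theta<0,
 \qquad\varphi(z+\theta v)<1 .
\]
By (b), the set $z+\theta Z$ contains no integer point. By the flatness
theorem, the vector $d$ that we fixed for $Z$ has width at most $\Flt/\theta$
on $Z$. Thus $|d\tr v_k|\le\Flt/\theta$ for all $k$, and
\begin{equation}\label{eq:flat}
 |d\tr v|\le\omega\qquad\text{for all }v\in Y .
\end{equation}

The restriction of $d$ to $V$ therefore has norm at most $\omega\Lambda$. By
the Hahn--Banach theorem, adding a real combination of $d_1,\dots,d_i$ to $d$
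gives a vector of dual norm at most $\omega\Lambda$. Rounding the coefficients
of this combination shows that
$\norm d_*\le\omega\Lambda+\frac12\sum_{l\le i}2^{l-1}\omega\Lambda
\le2^i\omega\Lambda$. So $(d_1,\dots,d_i,d)\in\mathcal F$. We set $d_{i+1}=d$
and let $t_{i+1}$ be a multiple of $K$ nearest to $d\tr z$. Since
$\norm z\le3/2$ and $K\le U$, we have $|t_{i+1}|\le2U$.

Now let $y\in H_i$ with $\varphi(y)\le1$, and put $s=3+f(y)/\tau$. By convexity
of $f$, we have $(y-z)/s\in Y$. So~\eqref{eq:flat} gives
$|d\tr(y-z)|\le\omega s$. Together with $\ell(y)\ge-6\tau$, this yields
\begin{equation}\label{eq:growth}
 G_i(y)\ge f(y)+\ell(y)\ge\tau\Bigl(\frac{|d\tr(y-z)|}\omega-9\Bigr)
 \ge\tau_{i+1}\Bigl(\frac{\psi_{i+1}(y)}\omega-9\Bigr).
\end{equation}

\paragraph{Combining the Steps}
Fix $y\in R$ and $0\le i\le r$. Let $y^l$ be a point of $H_l$ nearest to $y$,
and abbreviate $\delta_l=\delta_l(y)$ with $\delta_0=0$. These numbers are
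nondecreasing in $l$. Let $j\le i$ be maximal with $\delta_j\le1/4$. For
$l\in[j]$, the points $y^{l-1}$ and $y^l$ lie in $H_{l-1}$ at distance at most
$2\delta_l$. So (a) and (c) give
$G_{l-1}(y^{l-1})\ge G_l(y^l)-2\Lambda\tau_l\delta_l$. Summing, we get
\[
 G(y)\ge G_j(y^j)-2\Lambda\sum_{l=1}^j\tau_l\delta_l,
 \qquad\varphi(y^j)\le1/4 .
\]

If $j=i=r$, then $G_r(y^r)\ge0$ by the stopping rule, and~\eqref{eq:chain}
follows from $2\Lambda\le MN$.

If $j=i<r$, we apply~\eqref{eq:growth} to $y^i$. We have
$\psi_{i+1}(y^i)\ge\psi_{i+1}(y)-U\delta_i$. The additional loss is zero for
$i=0$ and at most $6U\tau_i\delta_i$ otherwise. As $2\Lambda+6U\le MN$, we
obtain~\eqref{eq:chain}.

If $j<i$, then $G_j(y^j)\ge-\tau_{j+1}$ and $\delta_{j+1}>1/4$. The first term
on the right-hand side of~\eqref{eq:chain} is at most
$3U\tau_{i+1}\le3\cdot6^\sigma U\tau_{j+1}$. Since
$1+3\cdot6^\sigma U\le MN/4$, the summand for $l=j+1$ makes~\eqref{eq:chain}
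valid. This proves Proposition~\ref{prop:chain}.\qed

\section{Polyhedral Models for Comparing Count Vectors}\label{sec:model}

To use Proposition~\ref{prop:chain}, we would like to decompose a point of $Q$
according to the first equation $d_l\tr y=t_l$ that fails, and according to the
side on which it fails. The targets depend on the inequality, so one
formulation has to provide such decompositions for all targets. We show that
this can be done approximately, with errors proportional to the mass that
misses the targets.

\begin{proposition}\label{prop:model}
For every flag $(d_1,\dots,d_r)$ with $r\ge1$, there is a polytope $P'$ that
contains $\{x\in Q:c(x)\in X\}$, satisfies
$\xc(P')\le N^2M^{13}(\xc(Q)+N)$, and has the following property. For all
targets, every $x\in P'$ is a convex combination
$x=\sum_\alpha p_\alpha x_\alpha$ of points $x_\alpha\in Q$ with
$y_\alpha=c(x_\alpha)\in R$. Moreover, there are \emph{levels}
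$i(\alpha)\in\{0,\dots,r\}$ and numbers $0=\Pi_0\le\Pi_1\le\dots\le\Pi_r$ such
that, for every $l\in[r]$,
\begin{align}
 \sum_{i(\alpha)<l}p_\alpha&\le\kappa\,\Pi_l,\label{eq:mass}\\
 MN\sum_{i(\alpha)\ge l}p_\alpha\,\delta_l(y_\alpha)&\le\Pi_l,\label{eq:close}\\
 \sum_{i(\alpha)=l-1}p_\alpha\,\psi_l(y_\alpha)
 &\ge\frac K2(\Pi_l-\Pi_{l-1})-\Pi_l.\label{eq:far}
\end{align}
\end{proposition}

We fix the flag until Section~\ref{sec:proofmain}. We first add variables for
the distribution of each linear form, and then couple them through
fingerprints.

\subsection{The Cone of Marginals}

For $l\in[r]$, let $E_l$ consist of $l$ linearly independent vectors that
attain the successive minima of $\norm\cdot_*$ in the lattice generated by
$d_1,\dots,d_l$. Let $\mathcal D=\{d_1,\dots,d_r\}\cup E_1\cup\dots\cup E_r$.
Every $e\in\mathcal D$ has $\norm e_*\le U$. Hence the set
$I_e=\{e\tr y:y\in R\}\cap K\Z$ is contained in $[-U,U]$.

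Each $e\in E_l$ is an integer combination of $d_1,\dots,d_l$. Given targets, it
therefore has a constant integer value $t_e$ on $H_l$. All vectors in
$\mathcal D$ have entries of absolute value at most $N^{O(\sigma^2)}$, so
Cramer's rule gives $|t_e|+U\le N^{O(\sigma^3)}$ for all targets. Since
$\operatorname{lcm}(1,\dots,k)\ge2^{k-1}$, we can fix $k_0=O(\sigma^3\log N)$
such that $\operatorname{lcm}(1,\dots,k_0)$ exceeds this bound.

Let $\K$ be the cone of all $w=(p,x,(\mu_e)_{e\in\mathcal D})$ that satisfy the
following conditions.
\begin{enumerate}
\item[(i)] $p\ge0$, $x\in pQ$, and $Wx-pc^0\in pR$.
\item[(ii)] Each $\mu_e$ is a nonnegative measure on $I_e$ with total mass $p$
 and $\sum_vv\,\mu_e(v)=e\tr(Wx-pc^0)$.
\item[(iii)] For every $k\in[k_0]$, there is a nonnegative measure on
 $(\Z/k\Z)^\sigma$ whose image under each $e\in\mathcal D$ is $\mu_e$ reduced
 modulo $k$.
\end{enumerate}
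We call $p(w)=p$ the \emph{mass} of $w$. If $p=0$, then $w=0$. Otherwise, we
write $y(w)=c(x/p)\in R$. Homogenizing a formulation of $Q$ gives an extended
formulation of $\K$ of size
\[
 \Sigma\le\xc(Q)+1+2(\sigma+m)+2\sigma^2(2U+1)+k_0^{\sigma+1}
 \le M(\xc(Q)+N).
\]
Every $x\in Q$ with $c(x)\in X$ has a \emph{canonical lift} in $\K$, in which
$p=1$ and $\mu_e$ is the unit mass at $e\tr c(x)$.

\begin{lemma}\label{lem:dist}
For all targets, $l\in[r]$, and nonzero $w\in\K$,
\[
 p(w)\,\delta_l(y(w))\le\sigma\,\sigma!\,k_0
 \sum_{i=1}^l\mu_{d_i}(\{v:v\ne t_i\}).
\]
\end{lemma}

\begin{proof}
Put $y=y(w)$ and let $e\in E_l$. If $c\in\Z^\sigma$ satisfies
$d_i\tr c\equiv t_i\pmod k$ for all $i\le l$, then $e\tr c\equiv t_e\pmod k$.
So (iii) gives
$\mu_e(\{v:v\not\equiv t_e\bmod k\})\le\sum_{i\le l}\mu_{d_i}(\{v:v\ne t_i\})$.
Every $v\in I_e\setminus\{t_e\}$ is incongruent to $t_e$ modulo some
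$k\le k_0$. Therefore
\[
 p(w)\min\Bigl\{1,\frac{|e\tr y-t_e|}{\norm e_*}\Bigr\}
 \le\mu_e(\{v:v\ne t_e\})\le k_0\sum_{i=1}^l\mu_{d_i}(\{v:v\ne t_i\}).
\]
To see the first inequality, note that the middle term equals $p(w)$ if
$t_e\notin I_e$. If $t_e\in I_e$, then $|v-t_e|\le\norm e_*$ for all
$v\in I_e$, because $R$ has diameter at most~1, and we can use (ii).

It remains to show that
$\dist(y,H_l)\le l!\sum_{e\in E_l}|e\tr y-t_e|/\norm e_*$. By duality, the
distance equals $\sum_{e\in E_l}\lambda_e(e\tr y-t_e)$ for some vector
$g=\sum_e\lambda_ee$ with $\norm g_*\le1$. Normalize volume in the span of
$E_l$ so that the vectors $e/\norm e_*$ have determinant~1. By Minkowski's
second theorem, the dual unit ball in this span has volume at most $2^l$. It
contains the cross-polytope spanned by $g$ and the vectors $e'/\norm{e'}_*$
with $e'\ne e$, whose volume is $2^l|\lambda_e|\norm e_*/l!$. Hence
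$|\lambda_e|\le l!/\norm e_*$.
\end{proof}

\subsection{The Fingerprint Formulation}

For an integer $v\in[-2U,2U]$, write $v+2U$ in base $M$ with $h+1$ digits, most
significant digit first. This is possible because $4U<M^{h+1}$. We think of the
digit strings of $d_1\tr y,\dots,d_r\tr y$ as being concatenated. There are
$J=r(h+1)\le L$ \emph{positions}, divided into $r$ consecutive \emph{blocks}.
If position $j$ is the $k$-th position of block $l$, let $\dig_j(v)$ be the
$k$-th digit of $v$, and write $\mu^{(j)}$ for $\mu_{d_l}$.

We say that $w\in\K$ has its \emph{$j$-th digit in} a set $S$ if
$\mu^{(j)}(v)=0$ whenever $\dig_j(v)\notin S$. This condition only adds
equations to $\K$.

Let $\K_0$ be the cone of all $w$ that, for every $j\in[J]$, can be written as
$w=\sum_{k=0}^{M-1}w_k$, where $w_k\in\K$ has its $j$-th digit in $\{k\}$.

Fix distinct primes $q_1,\dots,q_T\in(q,2q]$. They exist by Chebyshev's
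estimates, since $\log q\ge\rho^{C-4}$ and $T=\rho^{O(1)}$. For $s\in[T]$, let
$\K_s$ be the cone of all sums $w=\sum_{\xi\in\F_{q_s}^J}w_\xi$ such that
\begin{enumerate}
\item[(iv)] $w_\xi\in\K$ has its $j$-th digit in the residue class $\xi_j$
 modulo $q_s$, for every $j\in[J]$;
\item[(v)] for all $j\in[J]$ and $a,a'\in\F_{q_s}$,
 \[
  \sum\Bigl\{w_\xi:\ \xi_1+\xi_2a+\dots+\xi_ja^{j-1}=a'\Bigr\}\in\K_{s-1}.
 \]
\end{enumerate}
Summing (v) over $a'$ shows that
$\K_T\subseteq\dots\subseteq\K_0\subseteq\K$. We define
\[
 P'=\{x:(1,x,\mu)\in\K_T\text{ for some }\mu\}.
\]
A canonical lift has a single digit in each position, so it belongs to every
$\K_s$ by induction. Thus $P'$ contains $\{x\in Q:c(x)\in X\}$.

The sizes $\Sigma_s$ of the formulations of $\K_s$ satisfy
$\Sigma_0\le LM\Sigma$ and $\Sigma_s\le2^LM\Sigma+4Lq^2\Sigma_{s-1}$. The cones
in (iv) are not refined further, so their number enters this recursion only
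additively. Since $q^{2T}=N^2M^{10}$ and $(5L)^T2^L$ is small, we get
\[
 \xc(P')\le(5Lq^2)^T2^LM\Sigma\le N^2M^{13}(\xc(Q)+N).
\]

Now fix targets, and let $\zeta_1,\dots,\zeta_J$ be their concatenated digits.
Define the nonnegative linear functions
\[
 \dif_j(w)=\mu^{(j)}(\{v:\dig_j(v)\ne\zeta_j\}),\qquad w\in\K,\ j\in[J].
\]
The next lemma decomposes $w$ into vectors $w^i$ that almost agree with the
targets in the first $i$ positions.

\begin{lemma}\label{lem:hash}
Every $w\in\K_T$ is a sum $w^0+\dots+w^J$ of vectors in $\K_0$ such that, for
all $j\in[J]$,
\begin{align}
 \sum_{i<j}p(w^i)&\le T\sum_{i\le j}\dif_i(w),\label{eq:moved}\\
 \sum_{i\ge j}\dif_j(w^i)&\le\frac{\dif_j(w)}{M^2N}.\label{eq:pure}
\end{align}
\end{lemma}

\begin{proof}
Start with $w^J=w$ and $w^i=0$ for $i<J$. We perform rounds $s=T,T-1,\dots,1$.
At the beginning of round $s$, all $w^i$ lie in $\K_s$ and sum to $w$. For
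$i\ge1$, write $w^i=\sum_\xi w^i_\xi$ as in (iv) and (v). Let $\theta_i(\xi)$
be the fraction of all $a\in\F_{q_s}$ with
$\sum_{k\le i}(\xi_k-\zeta_k)a^{k-1}=0$. Split $w^i$ into
\[
 \sum_\xi\theta_i(\xi)w^i_\xi\qquad\text{and}\qquad
 \sum_\xi(1-\theta_i(\xi))w^i_\xi .
\]
Both are nonnegative combinations of the vectors in (v), so they lie in
$\K_{s-1}$. Simultaneously for all $i\ge1$, keep the first part in $w^i$ and
move the second part to $w^{i-1}$.

If $\xi_k\equiv\zeta_k$ for all $k\le i$, then $\theta_i(\xi)=1$. Otherwise the
polynomial above is nonzero, and $\theta_i(\xi)\le\eta$ with $\eta=L/q<1/2$. In
this case (iv) also gives $p(w^i_\xi)=\dif_k(w^i_\xi)$ for some $k\le i$. The
mass moved from $w^j$ to $w^{j-1}$ in one round is thus at most
$\sum_{k\le j}\dif_k(w^j)\le\sum_{k\le j}\dif_k(w)$. No other move increases
the left-hand side of~\eqref{eq:moved}, which proves that inequality.

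For~\eqref{eq:pure}, fix $j$ and a value $v$ with $\dig_j(v)\ne\zeta_j$. Let
$\nu$ and $\nu_i$ be the coordinate $\mu^{(j)}(v)$ of $w$ and of $w^i$,
respectively. Consider the potential $\Psi=\sum_{i\ge j}\eta^{j-i}\nu_i$.
Initially $\Psi\le\eta^{-L}\nu\le M\nu$, and $\Psi$ never increases. Since
$0<|\dig_j(v)-\zeta_j|<q^L$, at least $T-L$ of the primes do not divide this
difference. In a round with such a prime, every $w^i_\xi$ that contributes to
$\nu_i$ has $\xi_j\not\equiv\zeta_j$. For $i\ge j$, at most an $\eta$-fraction
of $\nu_i$ therefore stays in place. The rest moves, and its coefficient in
$\Psi$ is multiplied by $\eta$ or becomes zero. So the round multiplies $\Psi$
by at most $2\eta$. At the end,
\[
 \sum_{i\ge j}\nu_i\le\Psi\le M\Bigl(\frac{2L}q\Bigr)^{T-L}\nu
 \le(2L)^TM^{-h-3}\nu\le\frac\nu{M^2N}.
\]
Summing over $v$ gives~\eqref{eq:pure}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
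It remains to construct the convex combination. Let $w=(1,x,\mu)\in\K_T$, and
decompose it by Lemma~\ref{lem:hash}. Put
\[
 \pi_j=\dif_j(w^{j-1}),\qquad A_j=\sum_{i\le j}\dif_i(w),\qquad
 j_l=l(h+1),\qquad\Pi_l=\sum_{j\le j_l}\pi_j .
\]
We bound $\dif_j(w^i)$ by~\eqref{eq:pure} for $i\ge j$ and by $p(w^i)$ for
$i<j-1$. With~\eqref{eq:moved}, this gives
$\dif_j(w)\le\frac12\dif_j(w)+\pi_j+TA_{j-1}$. Hence
$A_j\le(2T+1)A_{j-1}+2\pi_j$, and by induction
\begin{equation}\label{eq:A}
 TA_{j_l}\le(2T+1)^{j_l}\,\Pi_l\le\kappa\,\Pi_l .
\end{equation}

For $j\in[J]$, use $w^{j-1}\in\K_0$ to split $w^{j-1}$ into three parts in
$\K$, whose $j$-th digits are below, equal to, and above $\zeta_j$. Call the
first and the third part \emph{strict}. Their total mass is $\pi_j$. The vector
$w^J$ forms a single part. Every part of $w^i$ gets the level
$\lfloor i/(h+1)\rfloor$. After discarding zero parts and dividing the others
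by their masses $p_\alpha$, we obtain the points $x_\alpha$.

The parts of level less than $l$ are those of the vectors $w^i$ with $i<j_l$.
So~\eqref{eq:mass} follows from~\eqref{eq:moved} and~\eqref{eq:A}.

A value differs from its target only if one of its digits does.
Lemma~\ref{lem:dist} and~\eqref{eq:pure} therefore give
\[
 \sum_{i(\alpha)\ge l}p_\alpha\delta_l(y_\alpha)
 \le\sigma\,\sigma!\,k_0\sum_{j\le j_l}\sum_{i\ge j_l}\dif_j(w^i)
 \le\frac{\sigma\,\sigma!\,k_0\,\kappa}{M^2N}\,\Pi_l .
\]
The numerator is small, which proves~\eqref{eq:close}.

For~\eqref{eq:far}, let $j$ be a position in block $l$, and let $w'$ be a
nonzero strict part of $w^{j-1}$. Its level is $l-1$. Suppose its $j$-th digit
is above $\zeta_j$; the other case is symmetric. By (ii), its measure
$\mu'_{d_l}$ satisfies
\[
 p(w')\,\psi_l(y(w'))\ge\sum_v\mu'_{d_l}(v)\,(v-t_l-K/2).
\]
Consider $v$ in the support. If $v$ agrees with $t_l$ in all positions of the
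block before $j$, then $v>t_l$. Both numbers are multiples of $K$, so
$v-t_l-K/2\ge K/2$. In any case, $v-t_l-K/2\ge K/2-4U$. Thus
\[
 p(w')\,\psi_l(y(w'))\ge\frac K2\,p(w')-4U\sum_{i<j}\dif_i(w').
\]
We sum over all strict parts of level $l-1$. Their total mass is
$\Pi_l-\Pi_{l-1}$. By~\eqref{eq:pure} and~\eqref{eq:A}, the error terms add up
to at most $4UA_{j_l}/(M^2N)\le\Pi_l$. The other parts of level $l-1$
contribute nonnegative terms, so~\eqref{eq:far} holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

Let $P_X$ be the intersection of $\{x\in Q:c(x)\in R\}$ with the polytopes $P'$
of all nonempty flags in $\mathcal F$. It contains $\{x\in Q:c(x)\in X\}$.
Since $|\mathcal F|$ is small, it satisfies the size bound
in~\eqref{eq:sandwich}. We have to show that $P_X\subseteq P$.

Let $x\in P_X$, and let $\gamma\tr x\ge\gamma_0$ be a valid inequality for $P$
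with value function $G$. Take the flag, the targets, and the numbers $\tau_l$
from Proposition~\ref{prop:chain}. If $r=0$, then $G\ge0$ on $R$, and $x$
satisfies the inequality. Otherwise, decompose $x$ by
Proposition~\ref{prop:model}, and apply~\eqref{eq:chain} to $y_\alpha$ with
$i=i(\alpha)$. Using~\eqref{eq:mass}--\eqref{eq:far}, we obtain
\begin{align*}
 \gamma\tr x-\gamma_0
 &\ge\sum_\alpha p_\alpha G(y_\alpha)\\
 &\ge\sum_{l=1}^r\tau_l\Biggl(\,\sum_{i(\alpha)=l-1}p_\alpha
   \Bigl(\frac{\psi_l(y_\alpha)}\omega-9\Bigr)
   -MN\sum_{i(\alpha)\ge l}p_\alpha\delta_l(y_\alpha)\Biggr)\\
 &\ge\sum_{l=1}^r\tau_l\Bigl(\frac K{2\omega}(\Pi_l-\Pi_{l-1})
   -11\kappa\,\Pi_l\Bigr).
\end{align*}
Since $\tau_{l+1}\le6\tau_l$ and $r\le\sigma$,
\[
 \sum_{l=1}^r\tau_l\Pi_l=\sum_{i=1}^r(\Pi_i-\Pi_{i-1})\sum_{l=i}^r\tau_l
 \le6^\sigma\sum_{i=1}^r\tau_i(\Pi_i-\Pi_{i-1}).
\]
By definition, $K/(2\omega)=11\kappa\cdot6^\sigma$. Hence
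$\gamma\tr x-\gamma_0\ge0$. This proves~\eqref{eq:sandwich}, and with it
Theorem~\ref{thm:main}.\qed

\section{Limits of Compact Formulations}\label{sec:limits}

Theorem~\ref{thm:matroid} has two limits that follow from known lower bounds.
First, the dependence on $\sigma$ must be at least exponential. Every knapsack
is $n$-sparse, and some knapsack polytopes have extension complexity
$2^{\Omega(n)}$~\cite{PP}.

Second, one family of disjoint GUBs cannot be replaced by two. Two families
describe the matchings of a bipartite graph. Give weight~1 to blue edges and
weight~2 to red edges. For a suitable capacity, the perfect matchings with a
prescribed number of red edges form a face of the resulting polytope. Their
convex hull can have exponential extension complexity~\cite{JSY}.

The theorem also fails for a simple type of side constraints under which the
feasible set still has only $n^{O(\sigma)}$ points.

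\begin{proposition}
Let $k\ge2$ and $\sigma=\binom{k+1}2$. For infinitely many $n$, there is a
$\sigma$-sparse knapsack on $n$ items with $\sigma$ disjoint chains of
precedence constraints $x_{i_1}\ge x_{i_2}\ge\cdots$ whose integer hull has
extension complexity $n^{\Omega(\sqrt\sigma)}$.
\end{proposition}

\begin{proof}
Let $t$ be large. Create a chain of $2^t-1$ items for each $i\in[k]$, and a
chain of $4^t-1$ items for each pair $i<j$ in $[k]$. Then $n\le\sigma4^t$. Let
$z_i$ and $z_{ij}$ be the numbers of items selected from these chains. Assign
distinct powers $\lambda_{ij}$ of $2\cdot4^t$ to the pairs, and impose the
$\sigma$-sparse constraint
\[
 \sum_{i<j}\lambda_{ij}\,(2^tz_i+z_j+z_{ij})\le\sum_{i<j}\lambda_{ij}(4^t-1).
\]
Each bracket on the left is less than $2\cdot4^t$. So the constraint is tight
exactly if all these brackets equal $4^t-1$. The vertices of the corresponding
face are in bijection with the strings of $kt$ bits that encode
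$z_1,\dots,z_k$, and $z_{ij}$ determines $z_i$ and $z_j$. On the feasible
points, any function of the count of a single chain is affine in the variables
of that chain. Hence every bit, and every product of two bits, is an affine
function on the vertices of the face. The face thus projects onto the
correlation polytope on $kt$ bits, whose extension complexity is
$2^{\Omega(kt)}$ by~\cite{FMPTW}.
\end{proof}

\paragraph{Conclusions}
A sparse knapsack can be coupled exactly with GUBs, or with any matroid that
has a compact formulation, at a polynomial cost whose degree does not depend on
the sparsity. Symmetry within the weight classes is not needed for this. It
suffices that the slices with fixed counts are integral and that the edges have
few directions in the space of counts.

Our constants are far too large for computation, so the result answers the
polyhedral side of the question of Hojny and Roy, not the practical one. We
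also do not know whether the factor $N^{2+\eps}$ is necessary. It arises
because a fingerprint with error about $1/N$ has about $N$ seeds and about $N$
values. For GUBs, it would be interesting to know whether a construction that
looks inside the partition matroid achieves size $f(\sigma)n^{1+o(1)}$.

\end{document}
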